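# Rapid Mixing under a One-Sided Spectral Condition via Hybrid Gaussian Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Glauber dynamics mixes rapidly for an Ising model whose interaction matrix has its spectrum in an interval of length less than one. This condition penalizes negative eigenvalues as much as positive ones, although negative eigenvalues make the energy convex. We determine, up to a constant factor, which bound on the largest eigenvalue alone guarantees rapid mixing. Let $J$ be an $n\times n$ interaction matrix with zero diagonal. If $\lambda_{\max}(J)\le 1/(200\log 2n)$, Glauber dynamics mixes in $O(n\log n)$ steps, for every external field and every negative spectrum. If $\lambda_{\max}(J)$ may be as large as $80/\log n$, mixing can take $\exp(n^{\Omega(1)})$ steps and approximating the partition function is NP-hard. The model can be viewed as the discrete part of a hybrid discrete–Gaussian variable. We show that, in any dimension, a sum of $n$ independent bounded discrete vectors becomes log-concave after adding Gaussian noise of variance $O(\log n)$, and that this order is optimal.

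## 1 Introduction

The Ising model with symmetric interaction matrix $J$ and external field $h$ is the measure

$$\mu_{J,h}(x)\propto\exp\big(\tfrac12x^\top Jx+\langle h,x\rangle\big),\qquad x\in\{\pm1\}^n .$$

The standard spectral criterion for sampling from it is $\lambda_{\max}(J)-\lambda_{\min}(J)<1$ (Bauerschmidt & Bodineau, 2019; Eldan et al., 2022; Anari et al., 2022).

The role of $\lambda_{\min}$ in this criterion is poorly understood. On $\mathbb R^n$, multiplying a strongly log-concave measure by $e^{-x^\top Kx/2}$ with $K\succeq0$ preserves strong log-concavity, however large $K$ is. On the cube, even one large negative eigenvalue has required separate methods (Koehler et al., 2022; Anari et al., 2024; Mikulincer & Sohn, 2025). These works leave a general question open: *does any bound on $\lambda_{\max}$ give rapid mixing when both the number and the size of the negative eigenvalues are unrestricted, and if so, which bound?*

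Our hybrid view of the model has a counterpart in certified robustness. Delattre et al. (2026) study a log-likelihood ratio that is a sum of discrete terms and an independent Gaussian. They observe that the Gaussian regularizes the discrete part, turning a knapsack problem into a smooth problem in one Gaussian coordinate. The same kind of variable is present here. If $X$ has independent coordinates and $G$ is standard Gaussian, then the law of $X$ given $K^{1/2}X+G$ is an Ising model with interaction $-K$. Certification needs only that the hybrid variable has a continuous, strictly increasing distribution function. We find how much noise makes it log-concave, and show that the same amount gives rapid mixing.

We make three contributions.

- **Dimension-free regularization.** Gaussian noise of variance $200\log 2n$ makes any sum of $n$ independent, finitely supported vectors of norm at most one log-concave (Section 4.1).

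- **Mixing with unrestricted negative spectrum.** We prove $O(n\log n)$ mixing for $J=L-K$, where $L,K\succeq0$, $\|L\|$ is bounded away from one, and $K$ has diagonal entries at most $1/(200\log 2n)$. Nothing else is assumed about the rank or norm of $K$. The result holds over arbitrary finite alphabets (Section 4.1).

- **Matching lower bounds.** At $\lambda_{\max}\le 80/\log n$ we prove slow mixing and computational hardness. The one-sided threshold is therefore of order $1/\log n$ (Section 5.2).

## 2 Related Works

**Spectral Conditions.** Bauerschmidt & Bodineau (2019) proved a log-Sobolev inequality when the spectral width is below one. Under the same condition, Eldan et al. (2022) bounded the spectral gap of Glauber dynamics and Anari et al. (2022) obtained $O(n\log n)$ mixing. Chen & Eldan (2022) derive these results from localization schemes. Galanis et al. (2024) proved hardness when the width may exceed one, so the constant is optimal for criteria that use only the width.

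**Negative Outliers.** Koehler et al. (2022) allow low-rank outliers, in time exponential in the total size of the negative ones. They also show that a single, very negative eigenvalue can cause hardness. Anari et al. (2024) handle the all-ones direction, which arises for antiferromagnets on expanders, using a different Markov chain. The closest work known to us is Mikulincer & Sohn (2025). They analyze Glauber dynamics with one negative outlier by bounding the covariance under all external fields. We aim for the same kind of covariance bound, but obtain it for any rank and by a different argument.

**Structured Models.** Chen et al. (2025) prove mixing for the hardcore model and related repulsive models on graphs in terms of the least adjacency eigenvalue. Those results use the special form of the interactions and do not pay a logarithm. Barvinok (2023) approximates Gaussian-weighted counts of 0–1 solutions of linear systems in deterministic quasi-polynomial time, under a sparsity condition.

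**Gaussian Regularization.** From Delattre et al. (2026) we take the observation that a discrete sum is regularized by an accompanying Gaussian. We do not use their certificate, and they do not consider sampling. Our noise level parallels the bound of Micciancio & Regev (2007) on the smoothing parameter of a lattice, although our vectors need not generate a lattice.

**Borrowed Techniques.** Removing the field by duplicating the system is a classical device (Ginibre, 1970; Lebowitz, 1974). Fourier integrals of cosine products appear in discrepancy theory (Hoberg & Rothvoss, 2019). The passage from covariance to entropy follows Anari et al. (2022) and Chen & Eldan (2022). The treatment of $L$ follows Bauerschmidt & Bodineau (2019). Reductions from MAX-CUT through two-phase gadgets follow Sly (2010). The new ingredients are Lemmas A.1–A.4 and the use of the gadget in Lemma A.5.

## 3 From Gaussian Mixtures to Cosine Products: What Breaks for Negative Eigenvalues

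Everything in this section is standard. Logarithms are natural, and Euclidean spaces are finite-dimensional.

**Glauber Dynamics and Entropy.** Let $\mu$ have full support on a product $\mathcal X_1\times\dots\times\mathcal X_n$ of finite sets. A step of Glauber dynamics picks a uniform site and resamples it conditionally on the others. The mixing time $t_{\rm mix}(\varepsilon)$ is the number of steps needed to come within total variation distance $\varepsilon$ of $\mu$ from the worst starting point.

Write $\operatorname{Ent}f=\mathbb E[f\log f]-\mathbb Ef\log\mathbb Ef$. We say that $\mu$ *tensorizes entropy with constant $C$* if, for all $f\ge0$,

$$\operatorname{Ent}_\mu f\le C\sum_{i=1}^n\mathbb E_\mu\operatorname{Ent}(f\mid X_{-i}).\tag{1}$$

**Lemma 3.1 (Classical tools).**

1. (Prékopa, 1973.) Marginals of a log-concave function are log-concave.
2. (Bakry & Émery, 1985.) If a probability density $e^{-U}$ satisfies $\nabla^2U\succeq\delta I$ with $\delta>0$, then $\operatorname{Ent}F\le\frac1{2\delta}\mathbb E[\|\nabla F\|^2/F]$ for smooth $F>0$.
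3. (Gibbs variational inequality.) $\mathbb E_\rho g\le \mathrm{KL}(\rho\|\mu)+\log\mathbb E_\mu e^g$.

**Positive Interactions.** For a standard Gaussian $\xi$ we have $e^{\|y\|^2/2}=\mathbb Ee^{\langle\xi,y\rangle}$. A model with $J\succeq0$ is therefore a mixture of product measures, and the mixing measure is strongly log-concave when $\|J\|<1$. A general $J$ is first shifted by $-\lambda_{\min}I$, which is how the width enters.

**Limitations for Negative Interactions.** The corresponding identity $e^{-\|y\|^2/2}=\mathbb Ee^{\mathrm i\langle\xi,y\rangle}$ gives

$$2^{-n}\sum_{d\in\{\pm1\}^n}e^{-\frac12\|\sum_id_ic_i\|^2}=\mathbb E\prod_i\cos\langle c_i,\xi\rangle .\tag{2}$$

The integrand changes sign, and it becomes complex when a field is present. It is positive and log-concave on the central cell $\{\max_i|\langle c_i,\xi\rangle|<\pi/2\}$. However, its integral can be of order $e^{-n^{\Omega(1)}}$, so a Gaussian union bound is far too weak to discard the other cells. An error bound relative to the central cell is needed.

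## 4 Hybrid Gaussian Smoothing of Spin Systems

Let $n\ge2$. For each site $i$, let $h_i:\mathcal X_i\to\mathbb R$ be a field, and let $a_i$ and $b_i$ map $\mathcal X_i$ into two fixed Euclidean spaces. Put $A(x)=\sum_ia_i(x_i)$ and $B(x)=\sum_ib_i(x_i)$. We study

$$\mu(x)\propto\exp\Big(\sum_ih_i(x_i)-\tfrac12\|A(x)\|^2+\tfrac12\|B(x)\|^2\Big).\tag{3}$$

The model has *parameters $(\kappa,\beta)$* if

$$\max_{i,s,t}\|a_i(s)-a_i(t)\|^2\le4\kappa,\qquad \sum_i\max_{s,t}\langle u,b_i(s)-b_i(t)\rangle^2\le4\beta\quad\text{for all unit }u .$$

The first condition constrains each site separately, while the second constrains a sum over sites. Both are preserved by changing the fields and by conditioning on the values of some sites. Set

$$\kappa_n=\frac1{200\log 2n}.$$

**Why a Constant Amount of Noise Fails.** Any amount of Gaussian noise removes the atoms of a discrete sum. It need not remove their periodic trace.

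**Proposition 4.1 (Logarithmic variance is necessary).** For infinitely many $n$, the sum of $n$ independent fair signs and an independent Gaussian of variance $\lfloor\frac{2}{3\pi^2}\log n\rfloor$ is not unimodal.

The smoothed density has ripples of relative height about $e^{-\pi^2\sigma^2/2}$, while its envelope has curvature only about $1/n$. Appendix A.3 gives the proof.

### 4.1 Hybrid Regularization and Rapid Mixing

A larger multiple of $\log n$ suffices in every dimension and for all fields.

**Theorem 4.2 (Hybrid regularization).** Let $\mu$ be as in (3), with $B=0$ and $0<\kappa\le\kappa_n$.

1. For all functions $g_i:\mathcal X_i\to\mathbb R$,
$$\operatorname{Var}_\mu\Big(\sum_ig_i(X_i)\Big)\le(1+3\kappa)\sum_i\operatorname{Var}_\mu g_i(X_i).$$
2. $\operatorname{Cov}_\mu A(X)\preceq I$.
3. If $Y$ has any product law on $\prod_i\mathcal X_i$ and $G$ is an independent standard Gaussian, then $A(Y)+G$ has a log-concave density.

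**Theorem 4.3 (Rapid mixing).** Let $\mu$ have parameters $(\kappa,\beta)$, with $0<\kappa\le\kappa_n$ and $\vartheta:=(1+3\kappa)\beta<1$. Then $\mu$ tensorizes entropy with constant $C=1.04/(1-\vartheta)$. For every $\varepsilon\in(0,1)$,

$$t_{\rm mix}(\varepsilon)\le\lceil n\log(2n/\varepsilon)\rceil+\lceil Cn\log(6n^3/\varepsilon^2)\rceil .$$

The proofs are in Appendices A.1 and A.2.

**Corollary 4.4 (One-sided spectral condition).** Suppose that $J$ agrees off the diagonal with $L-K$, where $L,K\succeq0$, $\max_iK_{ii}\le\kappa$ for some $\kappa\in(0,\kappa_n]$, and $(1+3\kappa)\|L\|<1$. Then Theorem 4.3 applies to $\mu_{J,h}$ for every $h$, with $\beta=\|L\|$.

In particular, if $J$ has zero diagonal and $\lambda_{\max}(J)\le\kappa_n$, then $t_{\rm mix}(\varepsilon)=O(n\log(n/\varepsilon))$, with an absolute constant.

*Proof.* The diagonal of $J$ does not affect the measure. Take $a_i(s)=sK^{1/2}e_i$ and $b_i(s)=sL^{1/2}e_i$. For the last claim, take $L=0$ and $K=\kappa_nI-J$. ∎

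**One Gaussian Coordinate Controls the Other Cells.** Duplicating the system removes the fields and reduces Theorem 4.2 to the integral (2). To bound the region where $\langle c_i,\xi\rangle$ is large, we condition on that one coordinate. The remaining integral has the same form, in lower dimension and with shifted phases. By induction it is at most $O(n)$ times the central integral. The one-dimensional Gaussian tail thus becomes a relative error, which is what Section 3 required.

**Recovery of the Width Condition.** Take $K=0$ and $L=J-\lambda_{\min}(J)I$, and let $\kappa\downarrow0$. Corollary 4.4 then gives $O(n\log n)$ mixing whenever the spectral width is bounded away from one from below. The choice $L=0$ reaches much further on the negative side: it allows $\lambda_{\min}(J)=-(n-1)\kappa_n$.

### 4.2 Sampling and Counting

For an Ising model with rational input, the results give the following procedure.

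1. **Check the condition.** Test whether $\lambda_{\max}(J)\le\kappa_n$, or search for $L$ and $K$ by semidefinite programming.
2. **Sample.** Run Glauber dynamics for the number of steps in Theorem 4.3. The chain does not use the decomposition.
3. **Count.** Fix the sites one at a time to their empirically likelier value, and multiply the estimated conditional probabilities.

Conditioning preserves the hypotheses. Hence, for $\vartheta$ bounded away from one, the last step is a fully polynomial randomized approximation scheme (FPRAS) for the partition function, by the usual reduction (Jerrum et al., 1986).

## 5 Applications and Tightness

### 5.1 Models Covered

**Many Large Outliers.** Let $J=J_0-\sum_l\lambda_lv_lv_l^\top$, where $J_0$ has spectral width at most $1-\delta$, $\lambda_l\ge0$, and $\|v_l\|_\infty^2\le D/n$. Suppose that $\sum_l\lambda_l\le n\kappa_n/D$. Then, as soon as $6\kappa_n\le\delta$, mixing takes $O(\delta^{-1}n\log n)$ steps. The number of outliers is arbitrary, and their total size may be of order $n/\log n$.

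**Smoothed Counting of 0–1 Points.** Let $M$ be any matrix with $n$ columns, each of Euclidean norm at most one. Let $Y$ be a vector of independent 0–1 variables and let $y$ be any target. For $\sigma^2\ge50\log2n$, there is an FPRAS for $\mathbb E\exp(-\|MY-y\|^2/2\sigma^2)$. Here $\kappa=1/(4\sigma^2)$, and $y$ is absorbed into the fields. This is the quantity studied by Barvinok (2023), with a noise condition in place of his sparsity condition.

### 5.2 Slow Mixing and Hardness

One might expect a small constant to work in place of $\kappa_n$. It does not, for Glauber dynamics or for any other efficient algorithm unless NP = RP.

**Theorem 5.1 (The order $1/\log n$ is optimal).** Consider Ising models with $h=0$ and with $J$ rational, entrywise nonpositive, zero on the diagonal, and satisfying $\lambda_{\max}(J)\le80/\log n$.

1. For infinitely many $n$, some such model has $t_{\rm mix}(1/4)\ge\frac18\exp(n^{1/4})$.
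2. It is NP-hard to approximate their partition functions within a factor $\exp(n^{1/4}/2)$.
3. Unless NP = RP, no polynomial-time algorithm samples from them within total variation distance $1/4$.

The proof, in Appendix A.4, multiplies many copies of the ripple in Proposition 4.1 to form a deep double well.

## 6 Conclusion

For general Ising models with zero diagonal, the largest eigenvalue alone guarantees efficient sampling up to order $1/\log n$, and no further unless NP = RP. Both directions come from the hybrid variable $A(Y)+G$. With enough noise it is log-concave in every dimension. With a constant factor less noise variance, its ripples can encode MAX-CUT.

**Limitations.** The constants $1/200$ and $80$ are not optimized, and we do not determine a sharp constant. The lower bounds use unequal couplings and a negative part of high rank, so they do not preclude better results for low-rank or uniformly weighted models. The counting algorithm is randomized.

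## A Appendix

### A.1 Proof of Theorem 4.2

We first fix constants. Put

$$\ell=\frac1{2\kappa},\qquad p=e^{-0.137\ell},\qquad\eta=16n^2p .$$

Then $\ell\ge100\log2n>138$, so $2n\le e^{\ell/100}$ and $\ell e^{-0.077\ell}\le1$. Hence $p\le(2n)^{-6}/\ell$, which gives

$$(1+8np)^n\le2,\qquad\eta\le\frac1{4n^4\ell}.\tag{4}$$

Call $c=(c_1,\dots,c_n)$ *admissible* if its vectors lie in a Euclidean space $E$ of dimension at most $n$ and $\|c_i\|^2\le1/\ell$ for all $i$. Let $\xi$ be standard Gaussian on $E$. A standard normal $T$ satisfies $\mathbb P(|T|>y)\le e^{-y^2/2}$, and $\pi^2/72>0.137$. Therefore

$$\mathbb P\big(|\langle c_i,\xi\rangle|>\pi/6\big)\le p.\tag{5}$$

Let $\psi(t)=\cos t\cdot\mathbf 1\{|t|\le\pi/2\}$, which is even and log-concave. The *central integral* is

$$\Psi(c)=\mathbb E\prod_i\psi(\langle c_i,\xi\rangle)>0 .$$

For a unit vector $u\in E$, let $c^u$ be the family of projections of the $c_i$ onto $u^\perp$. It is again admissible.

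**Lemma A.1 (Projection).** $\Psi(c^u)\le8n\,\Psi(c)$.

*Proof.* Let $s=1/n$, $\zeta\in u^\perp$ and $|t|\le s$. Log-concavity of $\psi$, together with $\psi\le1$ and $\|c_i\|\le1$, gives

$$\psi\big(\langle c_i,(1-s)\zeta+tu\rangle\big)\ge\psi(\langle c_i,\zeta\rangle)^{1-s}\,\psi\big(\tfrac ts\langle c_i,u\rangle\big)^s\ge\psi(\langle c_i^u,\zeta\rangle)(\cos1)^{1/n}.$$

In the integral defining $\Psi(c)$, substitute $\xi=(1-s)\zeta+tu$ and keep only $|t|\le s$. The Jacobian is at least $(1-1/n)^{n-1}\ge1/e$. The Gaussian density at $(1-s)\zeta$ is at least its value at $\zeta$. Also $\mathbb P(|T|\le1/n)\ge0.7/n$ for $n\ge2$. Thus

$$\Psi(c)\ge\frac{0.7\cos1}{en}\,\Psi(c^u)\ge\frac{\Psi(c^u)}{8n}.\qquad∎$$

**Lemma A.2 (The central cell dominates).** For every admissible $c$, every $S\subseteq[n]$ and every $\theta\in\mathbb R^n$,

$$\mathbb E\Big[\prod_{j\in S}\big|\cos(\langle c_j,\xi\rangle+\theta_j)\big|\prod_{j\notin S}\psi(\langle c_j,\xi\rangle+\theta_j)\Big]\le(1+8np)^{|S|}\,\Psi(c).$$

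*Proof.* We use induction on $|S|$, simultaneously for all $E$, $c$ and $\theta$.

If $S=\varnothing$, the left side is an even function of $\theta$, and it is log-concave by Prékopa's theorem. Its maximum is therefore at $\theta=0$, where it equals $\Psi(c)$.

Now let $i\in S$ and put $\Gamma=(1+8np)^{|S|-1}$. By periodicity, assume $|\theta_i|\le\pi/2$. We split the expectation into two regions.

*The region $|\langle c_i,\xi\rangle|\le\pi/6$.* For $|y|\le\pi/6$ there are two cases.

- If $|\theta_i|\le\pi/3$, then $|\cos(y+\theta_i)|=\psi(y+\theta_i)$.
- Otherwise $|y+\theta_i|\in[\pi/6,2\pi/3]$, so $|\cos(y+\theta_i)|\le\cos(\pi/6)\le\psi(y)$.

In both cases the $i$-th factor is bounded on this region by a fixed translate of $\psi$. By the induction hypothesis for $S\setminus\{i\}$, the region contributes at most $\Gamma\Psi(c)$.

*The region $|\langle c_i,\xi\rangle|>\pi/6$.* This region is empty if $c_i=0$. Otherwise let $u=c_i/\|c_i\|$ and condition on $\langle u,\xi\rangle=t$. The conditional expectation has the same form as in the lemma, with vectors $c^u$ and phases $\theta_j+t\langle c_j,u\rangle$.

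Since $c_i^u=0$, its $i$-th factor is a constant that is at most $1=\psi(0)$. The induction hypothesis for $S\setminus\{i\}$ and Lemma A.1 bound the conditional expectation by $\Gamma\Psi(c^u)\le8n\Gamma\Psi(c)$, for every $t$. By (5), the region contributes at most $8np\,\Gamma\Psi(c)$.

Adding the two contributions completes the induction. ∎

From now on write $\Psi=\Psi(c)$ and

$$W_\theta=\prod_j|\cos(\langle c_j,\xi\rangle+\theta_j)|,\qquad\mathcal G=\Big\{\max_i|\langle c_i,\xi\rangle|\le\pi/6\Big\}.$$

**Lemma A.3 (One-dimensional marginals).** For every $\theta$, every unit $u\in E$ and every measurable $\varphi\ge0$,

$$\mathbb E\big[W_\theta\,\varphi(\langle u,\xi\rangle)\big]\le16n\Psi\;\mathbb E\varphi(\langle u,\xi\rangle).$$

In particular, $\mathbb E[W_\theta\mathbf 1_{\mathcal G^c}]\le\eta\Psi$.

*Proof.* Condition on $\langle u,\xi\rangle$ and apply Lemma A.2 to $c^u$ with $S=[n]$. By (4) and Lemma A.1, the conditional expectation of $W_\theta$ is at most $2\Psi(c^u)\le16n\Psi$. For the second claim, apply the first in the direction of each nonzero $c_i$, use (5), and sum over $i$. ∎

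**Lemma A.4 (Zero-field moments).** Let $c$ be admissible, and let $\nu(d)\propto\exp(-\frac12\|\sum_id_ic_i\|^2)$ on $\{\pm1\}^n$. For all $v\in\mathbb R^n$ and $u\in E$,

$$\mathbb E_\nu\langle v,d\rangle^2\le(1+3\kappa)\|v\|^2,\qquad\mathbb E_\nu\Big\langle u,\sum_id_ic_i\Big\rangle^2\le\|u\|^2 .$$

*Proof.* Assume that $u$ and $v$ are unit vectors. Put $y_i=\langle c_i,\xi\rangle$ and $w=\mathbf 1_{\mathcal G}\prod_i\cos y_i$, and let $Z$ be the quantity in (2). Lemma A.3 gives

$$(1-\eta)\Psi\le\mathbb Ew\le\Psi,\qquad Z\ge(1-2\eta)\Psi .\tag{6}$$

*First inequality.* The Fourier identity behind (2) gives, for $i\ne j$,

$$Z\,\mathbb E_\nu[d_id_j]=-\mathbb E\Big[\sin y_i\sin y_j\prod_{k\ne i,j}\cos y_k\Big].$$

The absolute value of the integrand is some $W_\theta$, so $\mathcal G^c$ contributes at most $\eta\Psi$ in absolute value. Multiply by $v_iv_j$, sum over $i\ne j$, and use $(\sum_i|v_i|)^2\le n$. This yields

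$$Z\big(\mathbb E_\nu\langle v,d\rangle^2-1\big)\le\mathbb E\Big[w\Big(\sum_iv_i^2\tan^2y_i-\big(\sum_iv_i\tan y_i\big)^2\Big)\Big]+n\eta\Psi .$$

Drop the negative square. On $\mathcal G$ we have $\tan^2y_i\le\frac43y_i^2$.

The function $w$ is even and log-concave. By Prékopa's theorem, $\mathbb E[w\mid y_i]$ is nonincreasing in $|y_i|$, so its covariance with $y_i^2$ is nonpositive. Hence $\mathbb E[wy_i^2]\le\mathbb Ew\cdot\mathbb Ey_i^2\le\Psi/\ell$. By (4) and (6),

$$\mathbb E_\nu\langle v,d\rangle^2-1\le\frac{4/3+1/32}{(1-2\eta)\ell}\le\frac3{2\ell}=3\kappa .$$

*Second inequality.* Let $T=\langle u,\xi\rangle$. For $z\in E$ we have $\mathbb E[T^2e^{\mathrm i\langle\xi,z\rangle}]=(1-\langle u,z\rangle^2)e^{-\|z\|^2/2}$. Therefore

$$Z\Big(1-\mathbb E_\nu\big\langle u,\textstyle\sum_id_ic_i\big\rangle^2\Big)=\mathbb E\Big[T^2\prod_i\cos y_i\Big]\ge\mathbb E[T^2w]-\mathbb E[T^2W_0\mathbf 1_{\mathcal G^c}].\tag{7}$$

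By Lemma A.3, the event $|T|\le1/(32n)$ carries $w$-mass at most $16n\Psi\cdot0.8/(32n)=0.4\Psi$. With (6), this gives

$$\mathbb E[T^2w]\ge\frac{(0.6-\eta)\Psi}{1024n^2}\ge\frac{\Psi}{2048n^2}.$$

For the other term, split according to whether $T^2\le\ell$. Cauchy–Schwarz gives $\mathbb E[T^2\mathbf 1\{T^2>\ell\}]\le\sqrt3\,e^{-\ell/4}$. Lemma A.3 then yields

$$\mathbb E[T^2W_0\mathbf 1_{\mathcal G^c}]\le\big(16n^2p\,\ell+32ne^{-\ell/4}\big)\Psi .$$

The ratio of this bound to $\Psi/(2048n^2)$ is

$$2048(2n)^4\ell p+8192(2n)^3e^{-\ell/4}\le2048\,\ell e^{-0.097\ell}+8192\,e^{-0.22\ell}.$$

The right side is decreasing for $\ell\ge138$ and is below $1/2$ at $\ell=138$. Hence (7) is positive. ∎

*Proof of Theorem 4.2.*

**Step 1: Duplication Removes the Fields.** Let $X$ and $X'$ be independent with law $\mu$. Condition on all the unordered pairs $\{X_i,X_i'\}=\{s_i,t_i\}$, each listed in a fixed order. If $s_i\ne t_i$, let $d_i=1$ when $X_i=s_i$ and $d_i=-1$ otherwise. If $s_i=t_i$, let $d_i$ be an independent fair sign.

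The conditioning fixes $h_i(X_i)+h_i(X_i')$ for each $i$, and it fixes $A(X)+A(X')$. Moreover,

$$A(X)-A(X')=\sqrt2\sum_id_ic_i,\qquad c_i=\frac{a_i(s_i)-a_i(t_i)}{\sqrt2}.$$

By the parallelogram identity,

$$\tfrac12\|A(X)\|^2+\tfrac12\|A(X')\|^2=\tfrac14\|A(X)+A(X')\|^2+\tfrac12\Big\|\sum_id_ic_i\Big\|^2 .$$

So the conditional law of $d$ is the measure $\nu$ of Lemma A.4. The family $c$ is admissible in its own span, because $\|c_i\|^2\le2\kappa=1/\ell$.

**Step 2: Variance of Additive Functions.** Put $v_i=g_i(s_i)-g_i(t_i)$. The first inequality of Lemma A.4, applied conditionally, gives

$$\operatorname{Var}_\mu\sum_ig_i(X_i)=\tfrac12\mathbb E\langle v,d\rangle^2\le\tfrac{1+3\kappa}2\sum_i\mathbb E\big(g_i(X_i)-g_i(X_i')\big)^2 .$$

This is part 1.

**Step 3: Log-Concavity.** Let $u$ be a unit vector. Apply the second inequality of Lemma A.4 to its projection onto the span of $c$. We get

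$$\operatorname{Var}_\mu\langle u,A(X)\rangle=\mathbb E\Big\langle u,\sum_id_ic_i\Big\rangle^2\le1,$$

which is part 2.

For part 3, delete the symbols of probability zero and let $f$ be the density of $A(Y)+G$. Differentiation gives

$$\nabla^2\log f(y)=\operatorname{Cov}\big(A(Y)\mid A(Y)+G=y\big)-I .$$

The conditional law of $Y$ has the form (3), with $B=0$ and $h_i(s)=\log\mathbb P(Y_i=s)+\langle y,a_i(s)\rangle$. By part 2, the Hessian is negative semidefinite. ∎

### A.2 Proof of Theorem 4.3

Write $\alpha=3\kappa$. Steps 1 and 2 assume $B=0$. By continuity and homogeneity, it suffices to prove (1) for $f=\rho/\mu$, where $\rho$ is a probability measure of full support.

**Step 1: From Variance to Entropy.** We claim that the one-site marginals satisfy

$$\sum_i\mathrm{KL}(\rho_i\|\mu_i)\le(1+\alpha)\,\mathrm{KL}(\rho\|\mu).\tag{8}$$

Choose a reference symbol at each site. Let $\chi(x)$ list the indicators $\mathbf 1\{x_i=s\}$ of all other symbols, and put $\Lambda(\lambda)=\log\mathbb E_\mu e^{\langle\lambda,\chi\rangle}$. Since $\mu$ has full support, this exponential family is minimal. Hence $\nabla\Lambda$ is a diffeomorphism onto the convex open set of strictly positive marginals $m$.

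The Legendre transform satisfies $\nabla^2\Lambda^*(m)=\Sigma(m)^{-1}$, where $\Sigma(m)$ is the covariance of $\chi$ under the tilt of $\mu$ with marginals $m$. A tilt only changes the fields. So Theorem 4.2 gives $\Sigma(m)\preceq(1+\alpha)D(m)$, where $D(m)$ is the block-diagonal part of $\Sigma(m)$, with one block per site.

The matrix $D(m)^{-1}$ is the Hessian of $I(m)=\sum_i\mathrm{KL}(m_i\|\mu_i)$. Thus $(1+\alpha)\Lambda^*-I$ is convex. Its value and gradient vanish at the marginals of $\mu$, so it is nonnegative. At the marginals $m$ of $\rho$, the Gibbs inequality gives $\Lambda^*(m)\le\mathrm{KL}(\rho\|\mu)$. This proves (8).

**Step 2: Revealing the Sites.** For a uniformly random set $S$ of $k$ sites, let

$$r_k=\mathbb E_S\,\mathbb E_{x\sim\rho}\,\mathrm{KL}\big(\rho(\cdot\mid x_S)\,\|\,\mu(\cdot\mid x_S)\big).$$

For $k\le n-2$, inequality (8) applies to $\mu(\cdot\mid x_S)$, because $\kappa\le\kappa_n\le\kappa_{n-k}$. The chain rule then gives $r_k-r_{k+1}\le\frac{1+\alpha}{n-k}r_k$. Iterating,

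$$r_{n-1}\ge\frac{r_0}n\prod_{j=1}^{n-1}\Big(1-\frac\alpha j\Big)\ge\frac{r_0}n\big(1-\alpha(1+\log n)\big)\ge\frac{0.97\,r_0}n .$$

Now $r_0=\operatorname{Ent}_\mu f$ and $nr_{n-1}=\sum_i\mathbb E\operatorname{Ent}(f\mid X_{-i})$. So (1) holds with constant $1.04$ when $B=0$.

**Step 3: Adding the Positive Part.** Let $X\sim\mu$ and $Z=B(X)+G$, with $G$ an independent standard Gaussian. Let $\mu_0$ be the model (3) with the $B$ term deleted. Given $Z=z$, the law of $X$ is $\mu_z\propto e^{\langle z,B\rangle}\mu_0$, to which Step 2 applies.

The density of $Z$ is proportional to $e^{-\|z\|^2/2+\Lambda_B(z)}$, where $\Lambda_B(z)=\log\mathbb E_{\mu_0}e^{\langle z,B\rangle}$. A variance is at most a quarter of the squared range, so Theorem 4.2 gives $\nabla^2\Lambda_B\preceq\vartheta I$ everywhere.

Put $F(z)=\mathbb E_{\mu_z}f$. Then $\nabla F(z)=F(z)\Delta$, where $\Delta$ is the mean of $B$ under $f\mu_z/F(z)$ minus its mean under $\mu_z$. The Gibbs inequality and the Hessian bound give, for every $u$,

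$$\langle u,\Delta\rangle\le\frac{\operatorname{Ent}_{\mu_z}f}{F(z)}+\frac\vartheta2\|u\|^2 .$$

Optimizing over $u$ yields $\|\nabla F\|^2/F\le2\vartheta\operatorname{Ent}_{\mu_z}f$. Bakry–Émery, with $\delta=1-\vartheta$, now gives

$$\operatorname{Ent}_\mu f=\mathbb E\operatorname{Ent}(f\mid Z)+\operatorname{Ent}F(Z)\le\frac{\mathbb E\operatorname{Ent}(f\mid Z)}{1-\vartheta}\le\frac{1.04}{1-\vartheta}\sum_i\mathbb E\operatorname{Ent}(f\mid X_{-i},Z).$$

By Jensen's inequality, $\mathbb E\operatorname{Ent}(f\mid X_{-i},Z)\le\mathbb E\operatorname{Ent}(f\mid X_{-i})$. This proves (1) with the stated $C$.

**Step 4: Mixing for Arbitrary Fields.** Let $P$ be the Glauber kernel. Convexity of entropy and (1) give

$$\operatorname{Ent}_\mu(Pf)\le\frac1n\sum_i\operatorname{Ent}_\mu\mathbb E[f\mid X_{-i}]\le\Big(1-\frac1{Cn}\Big)\operatorname{Ent}_\mu f.\tag{9}$$

Translate each $a_i$ and $b_i$ so that it vanishes at one symbol. This only changes the fields. The function $H=\frac12\|B\|^2-\frac12\|A\|^2$ then has oscillation $M\le2\beta n+2\kappa n^2\le2n^2$.

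Let $\pi_i\propto e^{h_i}$ be probability measures. Every update of site $i$ produces symbol $s$ with conditional probability at most $e^M\pi_i(s)$. Also $\prod_i\pi_i\le e^M\mu$.

After $\lceil n\log(2n/\varepsilon)\rceil$ steps, every site has been chosen, except with probability at most $\varepsilon/2$. Condition on any sequence of chosen sites with this property. By considering the last update of each site, we see that the current law is at most $e^{nM}\prod_i\pi_i\le e^{(n+1)M}\mu$. Its relative entropy with respect to $\mu$ is therefore at most $3n^3$.

By (9), another $\lceil Cn\log(6n^3/\varepsilon^2)\rceil$ steps reduce this to at most $\varepsilon^2/2$. Pinsker's inequality bounds the conditional total variation distance by $\varepsilon/2$. ∎

### A.3 Proof of Proposition 4.1

Let $R$ be a large odd integer. In this subsection and the next, set

$$N=R^3,\qquad\kappa=\Big\lfloor\frac{2\log R}{\pi^2}\Big\rfloor^{-1},\qquad q=e^{-\pi^2/(2\kappa)}.$$

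Then $1/R\le q\le e^{\pi^2/2}/R$, and $\kappa\le5/\log R$ for large $R$. Let $S$ be a sum of $N$ independent fair signs, and put $g(t)=\mathbb Ee^{-\kappa(S+t)^2/2}$.

**Lemma A.5 (The ripple).** Let $c_R=\log\big(\mathbb P(S=1)\sqrt{\pi/(2\kappa)}\big)-2q$. Uniformly for $|t|\le1$,

$$\log g(t)=c_R+4q\sin^2(\pi t/2)+O(R^{-2}).$$

*Proof.* Write $N=2k+1$. For $s=2j+1$ with $0\le j\le k$,

$$1\ge\frac{\mathbb P(S=s)}{\mathbb P(S=1)}=\prod_{l=1}^j\frac{k+1-l}{k+1+l}\ge1-\frac{j(j+1)}{k+1}\ge1-\frac{s^2}N .$$

The outer bounds hold for every odd $s$: by symmetry for negative $s$, and trivially for $|s|>N$. Since $\sum_{s\text{ odd}}s^2e^{-\kappa(s+t)^2/2}=O(\kappa^{-3/2})$, we obtain

$$\frac{g(t)}{\mathbb P(S=1)}=\sum_{s\text{ odd}}e^{-\kappa(s+t)^2/2}+O(N^{-1}\kappa^{-3/2}).$$

By Poisson summation, the sum equals

$$\sqrt{\frac\pi{2\kappa}}\Big(1+2\sum_{l\ge1}(-1)^lq^{l^2}\cos\pi lt\Big).$$

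Both $q^2$ and $1/(\kappa N)$ are $O(R^{-2})$. Take logarithms and use $-2\cos\pi t=-2+4\sin^2(\pi t/2)$. ∎

The function $g$ is proportional to the density of $S$ plus an independent Gaussian of variance $1/\kappa=\lfloor\frac2{3\pi^2}\log N\rfloor$. For large $R$, Lemma A.5 gives $g(\pm1)>g(0)$. This proves Proposition 4.1 with $n=N$. ∎

### A.4 Proof of Theorem 5.1

**Step 1: The Construction.** Take a simple graph with edge set $\mathcal E$ on $V$ vertices, where $V$ is large. Put

$$R=2V^5+1,\qquad r=R^2,\qquad m=R^4,\qquad w=R^3/V^3,$$

and take $N$, $\kappa$, $q$ from Appendix A.3. Note that $qm\ge wV^3$.

Each vertex $v$ receives $r$ *data spins*, whose average is $t_v\in[-1,1]$. It also receives $m$ blocks of $N$ *auxiliary spins*, with block sums $S_{v,1},\dots,S_{v,m}$. Define the symmetric matrix $K$ by the quadratic form

$$x^\top Kx=\kappa\sum_v\sum_{j=1}^m(S_{v,j}+t_v)^2+w\sum_{\{u,v\}\in\mathcal E}(t_u+t_v)^2,$$

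and let $J=\operatorname{diag}(K)-K$. The matrix $K$ is rational, positive semidefinite and entrywise nonnegative.

The diagonal entry of $K$ is $\kappa$ at an auxiliary spin. At a data spin it is $(\kappa m+w\deg v)/r^2\le2\kappa$. The number of spins is $n=V(R^2+R^7)\le R^8$. Therefore

$$\lambda_{\max}(J)\le2\kappa\le\frac{10}{\log R}\le\frac{80}{\log n},\qquad w\ge R^2\ge n^{1/4}.$$

**Step 2: Summing Out the Auxiliary Spins.** By Lemma A.5, each configuration of the data spins has total weight $C_0\exp(\Phi(t)+O(VR^2))$, where

$$\Phi(t)=4qm\sum_v\sin^2(\pi t_v/2)-\frac w2\sum_{\{u,v\}\in\mathcal E}(t_u+t_v)^2$$

and $\log C_0=\frac12\operatorname{tr}K+Vm(N\log2+c_R)$. There are $2^{VR^2}$ data configurations. Since $VR^2=O(w/V)$, the error term and the number of configurations each contribute a factor $e^{o(w)}$.

**Step 3: Rounding.** Since $r$ is odd, $t_v\ne0$. Put $z_v=\operatorname{sign}t_v$ and $e_v=1-|t_v|$. Then

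$$\sin^2(\pi t_v/2)\le1-e_v^2,\qquad(t_u+t_v)^2\ge(z_u+z_v)^2-4(e_u+e_v).$$

Using $qm\ge wV^3$ and $\deg v\le V$, we get

$$\Phi(t)\le\Phi(z)+w\sum_v\big(2Ve_v-4V^3e_v^2\big)\le\Phi(z)+\frac w4,\tag{10}$$

because each summand is at most $1/(4V)$.

For $z\in\{\pm1\}^V$ we have $\Phi(z)=4qmV-2w\,U(z)$, where $U(z)$ is the number of edges not cut by $z$. Let $\Phi^*$ be the maximum of these values. It is attained by a configuration of the data spins. By Step 2 and (10), the partition function $\mathcal Z$ satisfies

$$\Phi^*-o(w)\le\log(\mathcal Z/C_0)\le\Phi^*+\frac w4+o(w).\tag{11}$$

**Step 4: Hardness.** The numbers $\log C_0$ and $4qmV$ can be computed to additive error one in polynomial time. The possible values of $\Phi^*$ are $2w$ apart. By (11), an estimate of $\log\mathcal Z$ with error at most $n^{1/4}/2\le w/2$ determines the size of a maximum cut. This proves part 2.

By (10) and (11), the probability under $\mu_{J,0}$ that $z$ is not a maximum cut is at most $e^{-2w+w/4+o(w)}\le e^{-w}$. A sampler with total variation error $1/4$ would therefore find a maximum cut with probability at least $2/3$. This proves part 3.

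**Step 5: Slow Mixing.** If $|t_1|\le1/2$, the summand for vertex $1$ in (10) is at most $2V-V^3\le-2$. The same estimate as in Step 4 gives $\mu_{J,0}(|t_1|\le1/2)\le e^{-w}$.

By symmetry, the set $\{t_1>0\}$ has measure $1/2$. A single update can leave it only from a state with $t_1=1/r\le1/2$. Its bottleneck ratio, the stationary flow out of the set divided by its measure, is thus at most $2e^{-w}$.

A set of measure at most $1/2$ with bottleneck ratio $\phi$ forces $t_{\rm mix}(1/4)\ge1/(4\phi)$ (Levin & Peres, 2017, Chapter 7). Hence $t_{\rm mix}(1/4)\ge e^w/8\ge\frac18\exp(n^{1/4})$, which proves part 1. ∎
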